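# A simple proof for fair k-submodular maximization under a matroid constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper gives constant approximation ratios for maximizing a non-negative $k$-submodular function under a matroid constraint and fairness bounds, with the lower bounds relaxed by a factor of two. We give a short proof of this theorem that uses only the definition of $k$-submodularity and the matroid axioms. It rests on one deterministic threshold greedy loop, followed by a padding step. The guarantees also improve. For non-monotone objectives, the ratio rises from $1/25.976$ to nearly $1/12$. For monotone objectives, it rises from $1/9.164$ to nearly $1/3$, and all fairness bounds hold exactly.

## 1 Introduction

Let $V$ be a set of $n$ elements and $\mathcal M$ a matroid on $V$ of rank $r$. A *$k$-set* $X$ selects some elements and gives each one a label from $[k]$. We write $X_i$ for the set of elements labeled $i$, and call $X$ *fair* if $l_i\le |X_i|\le u_i$ for every $i$. The problem **FkSM** asks for a fair $k$-set whose elements are independent in $\mathcal M$ and which maximizes a non-negative $k$-submodular function $f$. The case where all $l_i=0$ is called **UFkSM**. Labels can model topics in influence maximization or types of sensors [Ohsaka and Yoshida, 2015], and the bounds keep them balanced [Zhu *et al.*, 2024].

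The main result of *Fairness k-submodular maximization subject to matroid constraint* [FkSM, Theorem 2] is an algorithm with the following guarantees for every $\epsilon>0$.

- Its output $X$ has independent support and satisfies $\lfloor l_i/2\rfloor\le |X_i|\le u_i$ for all $i$.
- Its ratio is $\frac1{25.976}-\frac\epsilon4$ in expectation, and $\frac1{9.164}-\frac\epsilon2$ if $f$ is monotone.
- It makes $O(\frac{nk}{\epsilon}\log r)+Q$ queries, where $Q$ is the cost of a subroutine for submodular maximization under a matroid constraint (SMM).

To our knowledge, the proof given there is the only earlier one. It first treats UFkSM, using a five-branch transformation of the optimum, three termination cases, and two continuous SMM algorithms [Călinescu *et al.*, 2011; Buchbinder and Feldman, 2024]. It then calls the UFkSM algorithm three times. The analysis of these calls needs a partition exchange theorem for matroid bases and a lemma on random subsets.

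### 1.1 Our Contributions and Techniques

We obtain all of these guarantees from a simpler algorithm, without invoking any external theorem. Our statements concern this new algorithm, and we make no claim about the pseudocode in [FkSM].

- Theorem 1 gives the ratios $\frac16-\epsilon$ (non-monotone) and $\frac13-\epsilon$ (monotone) for a relaxation of FkSM that includes UFkSM.
- Theorem 2 gives $\frac1{12}-\frac\epsilon2$ for FkSM with lower bounds $\lfloor l_i/2\rfloor$. For monotone $f$, it gives $\frac13-\epsilon$ with exact fairness.

The single choice $\epsilon=0.01$ already improves on both theorems of [FkSM] for every value of their parameter, as Table 1 shows. With this choice we make $O(nk\log r)$ queries, with no term $Q$. As usual, $\log r$ is read as $1$ when $r=1$.

**Table 1:** Approximation ratios, and the lower bound on $|X_i|$ that our output satisfies.

| Problem | Function | [FkSM] | This paper, $\epsilon=0.01$ | Lower bound |
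|---|---|---|---|---|
| UFkSM | monotone | $1/4.582-\epsilon$ | $1/3.1$ | – |
| UFkSM | non-monotone | $1/6.494-\epsilon$ | $1/6.4$ | – |
| FkSM | monotone | $1/9.164-\epsilon/2$ | $1/3.1$ | $l_i$ |
| FkSM | non-monotone | $1/25.976-\epsilon/4$ | $1/12.8$ | $\lfloor l_i/2\rfloor$ |

**Our techniques.** The matroid does not see labels. To leave room for the lower bounds, it therefore suffices to reserve a *number* of elements, and the elements themselves can be chosen last. This removes the base exchange theorem and the repeated calls.

We then grow two greedy solutions. They coincide while two or more labels are available, and afterwards they receive different elements. The inequality $f(X\cap Y)\le f(X)+f(Y)$ shows that one of them is good, which removes the SMM subroutine. The same inequality shows that one half of the final padding is good, which removes the randomness.

## 2 Related Work

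**$k$-submodular maximization.** The technique of moving an optimum step by step toward the greedy solution appears in [Ward and Živný, 2016; Iwata *et al.*, 2016; Ohsaka and Yoshida, 2015; Sakaue, 2017]. For non-monotone objectives under a matroid alone, with $k\ge2$, recent algorithms reach $\sqrt2-1$ [Chen *et al.*, 2026] and $0.48$ [Wang *et al.*, 2026]. In that setting no label ever becomes unavailable. We take from [FkSM] the idea of changing strategy when a single label remains. The factors $3$ and $2$ in our inequality (4) are those of its Lemma 5, and we derive them afresh.

**Maximization under fairness constraints.** Optimizing over *extendable* sets and padding afterwards is due to [El Halabi *et al.*, 2020]. Extendable $k$-sets were used by [Zhu *et al.*, 2024] to obtain the ratios $\frac13$ and $\frac13-\epsilon$ for monotone $f$ under a total size constraint. Theorem 2 extends the latter to every matroid. The relaxation $\lfloor l_i/2\rfloor$ comes from [El Halabi *et al.*, 2023; 2024], where each element belongs to a fixed group. Choosing between two disjoint paddings appears in [Lee *et al.*, 2009; Yuan and Tang, 2023].

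**Greedy methods.** Decreasing thresholds are due to [Badanidiyuru and Vondrák, 2014]. Disjoint greedy solutions were used for non-monotone objectives by [Gupta *et al.*, 2010], and were grown simultaneously by [Kuhnle, 2019; Han *et al.*, 2020; Feldman *et al.*, 2023]. Once our two solutions separate, they essentially follow TwinGreedyFast of [Han *et al.*, 2020]. Lemma 1 is a form of 2-extendibility in the sense of [Mestre, 2006]. Our contribution is to give the two solutions a common prefix and to analyze the entire run with one shrinking subset of the optimum.

## 3 Preliminaries

**$k$-submodular notations.** We view a $k$-set as a set of pairs $\langle e,i\rangle\in V\times[k]$ with distinct elements $e$. These elements form its support $supp(X)$. For $k$-sets $X$ and $Y$, the $k$-set $X\sqcup Y$ is obtained from $X\cup Y$ by discarding every element that has two labels. The function $f$ is *$k$-submodular* if
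$$f(X)+f(Y)\ge f(X\cap Y)+f(X\sqcup Y)$$
for all $k$-sets $X,Y$. It is *monotone* if $X\subseteq Y$ implies $f(X)\le f(Y)$. For $q=\langle e,i\rangle$ with $e\notin supp(X)$, the *gain* of $q$ is $\Delta_qf(X)=f(X+q)-f(X)$. We use three properties.

- **(P1)** If $X\subseteq Y$ and $e\notin supp(Y)$, then $\Delta_{\langle e,i\rangle}f(Y)\le\Delta_{\langle e,i\rangle}f(X)$.
- **(P2)** If $e\notin supp(X)$ and $i\ne j$, then $-\Delta_{\langle e,i\rangle}f(X)\le\Delta_{\langle e,j\rangle}f(X)$.
- **(P3)** $f(X\cap Y)\le f(X)+f(Y)$.

Property (P1) is the definition applied to $X+\langle e,i\rangle$ and $Y$. Property (P2) is the definition applied to $X+\langle e,i\rangle$ and $X+\langle e,j\rangle$. Property (P3) follows from the definition and $f\ge0$.

**Matroids.** Subsets of independent sets are independent, and an independent set can be augmented by an element of any larger one. We access $f$ and $\mathcal M$ through value and independence queries. We assume that $r\ge1$, that $0\le l_i\le u_i$ are integers, and that $\sum_i l_i\le r$. The last condition is necessary for feasibility.

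**Extendable $k$-sets.** A $k$-set $X$ is *extendable* if $supp(X)\in\mathcal M$ and
$$|X_i|\le u_i\ \text{ for all } i,\qquad \sum_{i\in[k]}\max\{|X_i|,l_i\}\le r. \tag{1}$$
The family $\mathcal F$ of extendable $k$-sets contains $\emptyset$ and is closed under taking subsets. It contains every feasible solution of FkSM, so
$$\mathrm{OPT}:=\max_{X\in\mathcal F}f(X)$$
is at least the FkSM optimum. For UFkSM, $\mathcal F$ is exactly the family of feasible solutions.

A label $i$ is *open* for $X\in\mathcal F$ if (1) still holds when $|X_i|$ is raised by one. It is then also open for every subset of $X$. A pair $q=\langle e,i\rangle$ is *addable* to $X$ if $q\notin X$ and $X+q\in\mathcal F$. This amounts to two separate conditions:

- **(a)** $e\notin supp(X)$ and $supp(X)+e\in\mathcal M$;
- **(b)** $i$ is open for $X$.

**Lemma 1.** *Let $X\subseteq Y\in\mathcal F$, and let $q$ be addable to $X$. Then $q$ is addable to $Y\setminus D$ for some $D\subseteq Y\setminus X$ with $|D|\le2$. If only one label is open for $X$, we can take $|D|\le1$.*

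*Proof.* Let $q=\langle e,i\rangle$. We delete at most one pair of $Y\setminus X$ for each of (a) and (b).

Suppose (a) fails for $Y$. If $e\in supp(Y)$, delete the pair containing $e$. Otherwise, augment $supp(X)+e$ from $supp(Y)$ to an independent set of size $|Y|$, and delete the pair of the one element left out. Let $Z$ be what remains, with $Z=Y$ if (a) already held. Then (a) holds for $Z$ and all its subsets.

Suppose (b) fails for $Z$. If $Z\setminus X$ has a pair labeled $i$, deleting it opens $i$. Otherwise $|Z_i|=|X_i|<u_i$. Since $i$ is open for $X$ but not for $Z$, the sum in (1) must then be larger for $Z$ than for $X$. Hence $|Z_j|>\max\{|X_j|,l_j\}$ for some $j$. Deleting a pair of $Z\setminus X$ labeled $j$ lowers the sum by one, which opens $i$.

Finally, every pair of $Y\setminus X$ is addable to $X$. If $i$ is the only label open for $X$, all these pairs are labeled $i$, so a deletion made for (a) also secures (b). □

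## 4 Algorithm for UFkSM and extendable k-sets

Algorithm 1 scans all pairs with decreasing thresholds and builds two solutions $A$ and $B$. An accepted pair goes into both solutions if at least two labels are open, and into only one otherwise.

> **Algorithm 1:** ForkGreedy
>
> **Input:** $V,k,f,\mathcal M,(l_i,u_i)_{i\in[k]},\epsilon$
>
> 1. $A\leftarrow\emptyset$, $B\leftarrow\emptyset$, $\lambda\leftarrow1+\epsilon$, $d\leftarrow\max\{f(X):X\in\mathcal F,\ |X|\le1\}$
> 2. **for** $t=0,1,\dots,\lceil\log_\lambda(r/\epsilon)\rceil$ **do**
> 3. &emsp;**for** each $q\in V\times[k]$, and for $X=A,B$ in turn, **do**
> 4. &emsp;&emsp;**if** $q\notin A\cup B$, $q$ is addable to $X$, and $\Delta_qf(X)\ge d/\lambda^t$ **then**
> 5. &emsp;&emsp;&emsp;**if** two or more labels are open for $X$ **then** add $q$ to $A$ and $B$ (*joint step*)
> 6. &emsp;&emsp;&emsp;**else** add $q$ to $X$ only (*solo step*)
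> 7. **return** the better of $A$ and $B$

**Theoretical Analysis.** We have $A=B$ until the first solo step. Let $S$ be their common value just before that step, or at the end if there is no solo step. If a solo step occurs, only one label is open for $S$, so all later steps are solo. Thus $A,B\in\mathcal F$ throughout, and their final values $A^*,B^*$ satisfy $A^*\cap B^*=S$.

Call $p$ a *candidate* for $X\in\{A,B\}$ if $p\notin A\cup B$ and $p$ is addable to $X$. Every candidate satisfies
$$\Delta_pf(X)\le\begin{cases}\lambda\gamma&\text{just before a step of gain }\gamma,\\ \epsilon d/r&\text{at the end.}\end{cases}\tag{2}$$
Indeed, $p$ was a candidate at all earlier times, so it fell below the threshold in every completed round. By (P1), gains only decrease. Hence its gain is at most $d/\lambda^{t-1}$ during round $t\ge1$, and at most $f(\{p\})\le d$ during round $0$. A step in round $t$ has $\gamma\ge d/\lambda^t\ge0$, and the last threshold is at most $\epsilon d/r$. This proves (2).

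**Theorem 1.** *For $0<\epsilon<1/6$, Algorithm 1 returns a $k$-set $X\in\mathcal F$ with the following guarantees.*

- *$f(X)\ge(\frac16-\epsilon)\,\mathrm{OPT}$.*
- *If $f$ is monotone, then $f(X)\ge(\frac13-\epsilon)\,\mathrm{OPT}$.*
- *The algorithm makes $O(\frac{nk}\epsilon\log\frac r\epsilon)$ value and independence queries.*

*Proof.* Computing $r$ and $d$ takes $O(nk)$ queries, and so does each round. This gives the query bound.

For the ratios, let $m=\max\{f(A^*),f(B^*)\}$. Alongside the run we maintain a shrinking set $R$, initially a maximizer of $f$ over $\mathcal F$, such that
$$R\cap(A\cup B)=\emptyset,\qquad A\cup R\in\mathcal F,\qquad B\cup R\in\mathcal F.$$
When $q$ is accepted for $X$, we apply Lemma 1 with $Y=X\cup R$ and remove $D$ from $R$. This preserves the three conditions. A joint step removes at most two pairs from $R$, and a solo step at most one.

Every $p\in R$ is a candidate for both $A$ and $B$. So by (P1) and (2), for any $k$-set $Z$ that contains the current $A$ or the current $B$,
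$$f(Z)-f(Z\setminus\{p\})\le\begin{cases}\lambda\gamma&\text{just before a step of gain }\gamma,\\ \epsilon d/r&\text{at the end.}\end{cases}\tag{3}$$

**Joint steps.** We track $f(A\cup R)$, which starts at $\mathrm{OPT}$. Consider a joint step that adds $\langle e,i\rangle$ with gain $\gamma$. By (3), passing to $Z=A\cup(R\setminus D)$ loses at most $2\lambda\gamma$. Another label $j\neq i$ is open for $A=B$, so $\langle e,j\rangle$ is a candidate. By (P2), (P1) and (2), adding $\langle e,i\rangle$ to $Z$ loses
$$-\Delta_{\langle e,i\rangle}f(Z)\le\Delta_{\langle e,j\rangle}f(Z)\le\Delta_{\langle e,j\rangle}f(A)\le\lambda\gamma.$$
If $f$ is monotone, this addition loses nothing.

Let $H\supseteq S$ be the set $A\cup R$ after all joint steps. Their gains sum to $f(S)-f(\emptyset)\le f(S)$, so
$$\mathrm{OPT}\le f(H)+c\lambda f(S),\tag{4}$$
where $c=3$ in general and $c=2$ for monotone $f$.

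**Solo steps.** First note that $A^*\cup H$ is a $k$-set. If there is no solo step, it equals $H$. Otherwise, its pairs outside $S$ are each addable to $S$, so they avoid $supp(S)$ and all carry the one open label.

We now track $f(A^*\cup R)$, which starts at $f(A^*\cup H)$. A solo step of gain $\gamma$ removes at most one pair from $A^*\cup R$, and so loses at most $\lambda\gamma$ by (3). The solo gains sum to
$$f(A^*)+f(B^*)-2f(S)\le2\big(m-f(S)\big).$$
At the end we remove the at most $r$ pairs left in $R$. This loses at most $\epsilon d\le\epsilon\,\mathrm{OPT}$ by (3), and leaves $f(A^*)\le m$. The same argument applies to $B^*$. Hence both $f(A^*\cup H)$ and $f(B^*\cup H)$ are at most
$$W:=m+2\lambda\big(m-f(S)\big)+\epsilon\,\mathrm{OPT}.$$

**Combining the bounds.** Since $A^*\cap B^*=S\subseteq H$, the $k$-sets $A^*\cup H$ and $B^*\cup H$ intersect in $H$. Thus $f(H)\le2W$ by (P3), and (4) gives
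$$\mathrm{OPT}\le2W+3\lambda f(S)\le(2+4\lambda)m+2\epsilon\,\mathrm{OPT}.$$
Therefore $m\ge\frac{1-2\epsilon}{6+4\epsilon}\mathrm{OPT}\ge(\frac16-\epsilon)\mathrm{OPT}$.

If $f$ is monotone, then $f(H)\le f(A^*\cup H)\le W$, and (4) gives
$$\mathrm{OPT}\le W+2\lambda f(S)=(1+2\lambda)m+\epsilon\,\mathrm{OPT}.$$
Therefore $m\ge\frac{1-\epsilon}{3+2\epsilon}\mathrm{OPT}\ge(\frac13-\epsilon)\mathrm{OPT}$. □

## 5 Algorithm for general FkSM problem

Algorithm 2 pads the output of Algorithm 1 to a fair solution. Since padding may lower a non-monotone objective, it also tries each half of the padding.

> **Algorithm 2:** PaddedForkGreedy
>
> **Input:** $V,k,f,\mathcal M,(l_i,u_i)_{i\in[k]},\epsilon$
>
> 1. Let $X$ be the output of Algorithm 1, and set $\delta_i\leftarrow\max\{l_i-|X_i|,0\}$ for each $i$.
> 2. Extend $supp(X)$ to an independent set by $\sum_i\delta_i$ new elements. For each $i$, give label $i$ to $\delta_i$ of them. Let $P$ be the set of new pairs.
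> 3. Partition $P$ into $P'$ and $P''$, each with at least $\lfloor\delta_i/2\rfloor$ pairs of every label $i$.
> 4. **return** the best of $X\cup P$, $X\cup P'$ and $X\cup P''$, preferring $X\cup P$ in a tie.

**Theorem 2.** *For $0<\epsilon<1/6$, Algorithm 2 deterministically returns a $k$-set $Y$ with the following guarantees.*

- *$supp(Y)\in\mathcal M$ and $\lfloor l_i/2\rfloor\le|Y_i|\le u_i$ for all $i$.*
- *$f(Y)\ge(\frac1{12}-\frac\epsilon2)\,\mathrm{OPT}$.*
- *If $f$ is monotone, then $Y$ is fair and $f(Y)\ge(\frac13-\epsilon)\,\mathrm{OPT}$.*
- *The algorithm makes $O(\frac{nk}\epsilon\log\frac r\epsilon)$ value and independence queries.*

*Proof.* By (1), $|X|+\sum_i\delta_i=\sum_i\max\{|X_i|,l_i\}\le r$, so Line 2 can be carried out. Lines 2–4 add at most $n$ independence queries and three value queries.

The $k$-set $X\cup P$ has independent support and $\max\{|X_i|,l_i\}$ pairs of label $i$, so it is fair. The other two options are subsets of it. Each has at least $|X_i|+\lfloor\delta_i/2\rfloor\ge\lfloor l_i/2\rfloor$ pairs of label $i$.

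Since $X\cup P'$ and $X\cup P''$ intersect in $X$, (P3) gives
$$2f(Y)\ge f(X\cup P')+f(X\cup P'')\ge f(X).$$
If $f$ is monotone, then $Y=X\cup P$ and $f(Y)\ge f(X)$. Both ratios now follow from Theorem 1. □

Because $\mathrm{OPT}$ is at least the FkSM optimum, setting $\epsilon=0.01$ in Theorems 1 and 2 yields the ratios of Table 1 with $O(nk\log r)$ queries. This implies every guarantee in Theorems 1 and 2 of [FkSM].

## 6 Conclusions

The constant-factor guarantees for FkSM follow from one exchange lemma, one charging argument and a short padding step. The resulting algorithm is deterministic, needs no SMM subroutine, and is exactly fair for monotone objectives. We chose the analysis for its brevity and do not claim that its constants are tight.
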